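\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\rt}{\mathfrak{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\artanh}{artanh}

\title{Divide-and-conquer sequential Monte Carlo on large trees:\\ instability, complex weights and optimal particle numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

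\begin{document}
\maketitle

\begin{abstract}
Under a mixing condition, the error of sequential Monte Carlo is bounded uniformly in time. We study the corresponding question for divide-and-conquer sequential Monte Carlo (DaC-SMC), for hierarchical models with bounded potentials on trees of bounded degree. DaC-SMC can be unstable even when its asymptotic variance is bounded, because the biases caused by normalization add up across the tree. We remove this obstruction by replacing the weights $1/N$ with $N$ fixed complex numbers, obtained from the zeros of the truncated exponential series. On any tree with $n$ nodes whose asymptotic variances are of order at most $\chi$, the resulting one-pass algorithm has mean squared error $O(\chi/N)$ and exponentially small bias once $N\gtrsim\chi^3\log n$. We also determine the worst-case performance of the best possible algorithm. For height $h$, at most $d$ children per node and interaction strength $\theta$, the number of samples needed per node is of order $1$ if $d\theta<1$, of order $h$ if $d\theta^2<1<d\theta$, and of order $(d\theta^2)^h$ if $d\theta^2>1$. Complex weights attain the last two orders, where DaC-SMC needs at least order $(d\theta)^h$. Lastly, for data drawn from a homogeneous model with values missing at random, polylogarithmically many particles suffice at every interaction strength, outside a small set of missingness rates.

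\medskip
\noindent\emph{MSC 2020:} Primary 65C05; secondary 60K35, 62F15, 62C20.

\noindent\emph{Keywords:} interacting particle systems, product-form estimators, stability, bias reduction, Kesten--Stigum threshold, minimax lower bounds.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Divide-and-conquer methods are meant for large models. The divide-and-conquer sequential Monte Carlo (DaC-SMC) algorithm of Lindsten et al.~\cite{Lindsten} arranges a model's variables on a tree and passes clouds of $N$ particles from the leaves to the root, merging them on the way. Kuntz, Crucinio and Johansen~\cite{KCJ} developed its theory for a fixed tree. They showed that its normalized estimates have bias $O(1/N)$ and obey a central limit theorem, whose variance has one term for each node. These results do not say how $N$ must grow with the tree.

For standard sequential Monte Carlo (SMC), where the tree is a line, the answer is the stability theorem of Del Moral and Guionnet~\cite{DMG}. If the model forgets its past, then $N$ need not grow at all. On a tree, the forgetting has to compete with the number of nodes. Suppose that each node has $d$ children and that an error shrinks by a factor $\theta$ across each edge. The $d^k$ nodes at depth $k$ then contribute about
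\[
\frac{(d\theta^2)^k}{N}\quad\text{to the variance at the root, and up to}\quad\frac{(d\theta)^k}{N}\quad\text{to the bias.}
\]
On a line both series converge. On a tree the first can converge while the second diverges. The central limit theorem sees only the first.

We show that the second series is a real obstruction for DaC-SMC, and that it can be removed. The remedy is to replace each empirical measure $N^{-1}\sum_i\delta_{X^i}$ by $\sum_i\omega_i\delta_{X^i}$, where the complex numbers $\omega_1,\dots,\omega_N$ are defined by
\begin{equation}\label{eq:omega}
\prod_{i=1}^N(1+\omega_iz)=\sum_{k=0}^N\frac{z^k}{k!}.
\end{equation}
The first $N$ tensor powers of this random measure are all unbiased. Normalizing it therefore creates a bias of order $e^{-cN}$ in place of $1/N$, and $O(\log n)$ particles make the total bias from $n$ nodes negligible. What remains is an error of the order that the central limit theorem predicts.

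\subsection{Relation to the literature and contributions}\label{sec:lit}

The closest work is~\cite{KCJ}. We take from it the view of DaC-SMC as a recursion of product-form estimators~\cite{KCJpf} and the decomposition of the variance over nodes. With equal weights, the recursion we study is known in various forms as particle belief propagation~\cite{IM}, tensor Monte Carlo~\cite{Aitchison} and, on a line, the marginal particle filter~\cite{Klaas}. Corenflos, Chopin and S\"arkk\"a~\cite{CCS} give finite-sample bounds for a divide-and-conquer smoother, with constants exponential in the height of the tree. More recent finite-sample analyses such as~\cite{Golowich} concern lines.

The threshold $d\theta^2=1$ is that of Kesten and Stigum~\cite{KS}. Noisy message passing near it is studied in~\cite{JKLM}. It also governs Glauber dynamics for the Ising model on trees~\cite{BKMP,MSW}, which mixes in $O(\log n)$ sweeps below it. In that case an iterative method is thus already known to have near-linear cost. In general, however, a bounded relaxation time forces non-reconstruction~\cite{BKMP}, which is strictly stronger than the Kesten--Stigum condition~\cite{Sly}. Our main theorem needs only a condition of the latter kind.

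The jackknife~\cite{Quenouille} removes a bias of order $1/N$. Exponentially small bias for importance sampling and smoothing is obtained in~\cite{BRSNIS,PPG} by iterating a conditional sampler. The idea of cancelling a bias with complex-valued noise goes back at least to Stefanski's work on Gaussian measurement error~\cite{Stefanski}. The zeros in~\eqref{eq:omega} were studied by Szeg\H{o}~\cite{Szego}, and numbers with prescribed power sums are a familiar tool in approximation theory~\cite{Danchenko}. We are not aware of an earlier use of them as Monte Carlo weights.

Our contributions are the following.
\begin{itemize}
\item \emph{Instability of DaC-SMC.} Even with locally optimal proposals and a bounded asymptotic variance, DaC-SMC can require a number of particles polynomial in the size of the tree (Theorem~\ref{thm:fail}).
\item \emph{A stable algorithm.} With the weights~\eqref{eq:omega}, the error has the order given by the central limit theorem as soon as $N$ exceeds $\log n$ times a power of the asymptotic variance (Theorem~\ref{thm:main}). This is our main result. It holds on every tree of bounded degree and at every interaction strength.
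\item \emph{Optimality.} We find the minimax error over all algorithms that use $N$ samples per node (Theorem~\ref{thm:minimax}). In particular, no algorithm avoids the factor $\log n$.
\item \emph{Data drawn from the model.} For well-specified models it is enough to control the asymptotic variance on average. For homogeneous models with values missing at random, this control is automatic at most missingness rates (Theorem~\ref{thm:data}).
\end{itemize}

\subsection{Paper structure}

Section~\ref{sec:background} recalls what we need from~\cite{KCJ}. Section~\ref{sec:alg} defines the models, the weights and the algorithm. Section~\ref{sec:theory} states the results and outlines their proofs, and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendices~\ref{app:notation}--\ref{app:data}.

\section{Background: Divide-and-conquer sequential Monte Carlo}\label{sec:background}

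Let $\T$ be a rooted tree with $n$ nodes and root $\rt$. We write $\Ch_u$ for the set of children of $u$, $p(u)$ for its parent, $|u|$ for its depth, and $\T_u$ for the subtree formed by $u$ and its descendants. The height of $\T$ is $\max_u|u|$. Each node carries a variable $x_u$ in a standard Borel space $E_u$. It also carries a target $\rho_u$, which is a finite measure for the variables $(x_v)_{v\in\T_u}$, with mass $Z_u$ and normalization $\mu_u$.

At a node $u$, DaC-SMC takes the product of its children's particle approximations and reweights it towards an auxiliary measure. It then resamples $N$ tuples and extends each one by drawing $x_u$ from a proposal kernel. The \emph{locally optimal} choices~\cite[Theorem~8]{KCJ} are as follows. The auxiliary measure is the marginal of $\rho_u$ on the variables below $u$, and the kernel is the conditional law of $x_u$ given these variables.

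Make these choices and assume that the weights are positive and bounded. For bounded $\varphi$, \cite[Theorem~6]{KCJ} states that $N^{1/2}$ times the error in estimating $\mu_u(\varphi)$ converges in law to a centred normal with variance
\begin{equation}\label{eq:clt}
\sigma_u^2(\varphi)=\sum_{v\in\T_u}\mu_v\left(\left[\frac{d\mu_u^v}{d\mu_v}\Big(\mu_u[\varphi\mid X_{\T_v}]-\mu_u(\varphi)\Big)\right]^2\right).
\end{equation}
Here $\mu_u^v$ is the marginal of $\mu_u$ on the variables in $\T_v$, and $\mu_u[\,\cdot\mid\cdot\,]$ is conditional expectation under $\mu_u$.

\section{The divide-and-conquer algorithm with complex weights}\label{sec:alg}

\subsection{Problem definition}\label{sec:problem}

We consider hierarchical models in which each variable interacts with its parent. Each node has a probability measure $\nu_u$ on $E_u$, each $v\neq\rt$ has a measurable potential $\psi_v$ on $E_{p(v)}\times E_v$, and
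\begin{equation}\label{eq:model}
\rho_u:=\prod_{v\in\T_u\setminus\{u\}}\psi_v(x_{p(v)},x_v)\prod_{v\in\T_u}\nu_v(dx_v).
\end{equation}
In a Bayesian model, $\psi_v$ is a transition density and $\nu_v$ absorbs the likelihood of the data at $v$.

\begin{assumption}\label{ass:model}
Each node has at most $d$ children, and $1-\theta\le\psi_v\le1+\theta$ for all $v\neq\rt$, where $0<\theta<1$.
\end{assumption}

After rescaling, this covers all potentials that are uniformly bounded above and below. It places no restriction on the $\nu_u$. We write $\kappa:=(1+\theta)/(1-\theta)$, and $\mathcal M_h$ for the class of these models with height at most $h$.

Let $\gamma_u$ and $\eta_u$ be the $x_u$-marginals of $\rho_u$ and $\mu_u$. Then
\begin{equation}\label{eq:rec}
\gamma_u(dx)=\nu_u(dx)\prod_{v\in\Ch_u}\gamma_v(\psi_v(x,\cdot)),\qquad \eta_u=\gamma_u/Z_u.
\end{equation}
We wish to estimate $\log Z_\rt$ and $\eta_\rt(\varphi)$, for real $\varphi$ with supremum norm $\norm\varphi\le1$. Other marginals are obtained by moving the root.

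Under $\mu_\rt$, or under any $\mu_u$, the variables along a downward path form a Markov chain with kernels
\begin{equation}\label{eq:P}
P_v(x,dy):=\frac{\psi_v(x,y)\,\eta_v(dy)}{m_v(x)},\qquad m_v(x):=\eta_v(\psi_v(x,\cdot)).
\end{equation}
For $v\in\T_u$, let $P_{u,v}$ be the resulting law of $X_v$ given $X_u$. Let $\beta_{u,v}$ be its Dobrushin coefficient, the supremum of $P_{u,v}(x,A)-P_{u,v}(x',A)$ over $x$, $x'$ and $A$. We set $\beta_{u,u}:=1$. The \emph{susceptibility} of the model is
\[
\chi:=\max_{u\in\T}\chi_u,\qquad\text{where}\quad\chi_u:=\sum_{v\in\T_u}\beta_{u,v}^2.
\]
Clearly $1\le\chi\le n$. Moreover $\beta_{u,v}\le\theta^{|v|-|u|}$ (Appendix~\ref{app:notation}), so
\begin{equation}\label{eq:KS}
\chi\le(1-d\theta^2)^{-1}\qquad\text{if }d\theta^2<1.
\end{equation}

\subsection{The weights}

For $N=2$, the numbers in~\eqref{eq:omega} are $(1\pm\mathrm i)/2$. Given independent samples $X^1,\dots,X^N$ from a probability measure $K$, write $K^N:=\sum_{i=1}^N\omega_i\delta_{X^i}$.

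\begin{theorem}[Unbiased tensor powers]\label{thm:weights}
We have $|\omega_i|\le4/N$ for all $i$, $\sum_i\omega_i=1$, and $\sum_i\omega_i^k=0$ for $2\le k\le N$. For all $k\le N$ and all bounded complex functions $f_1,\dots,f_k$,
\[
\E\big[K^N(f_1)\cdots K^N(f_k)\big]=K(f_1)\cdots K(f_k).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:weights}.\end{proof}

No real weights have this property, since the case $k=2$ would force $K^N(f)$ to have zero variance for real $f$. The bound on $|\omega_i|$ shows that the price is at most a constant factor in $\E|K^N(f)-K(f)|^2$.

\subsection{The algorithm}

\begin{algo}\label{alg}
Visit the nodes in a fixed order in which children precede parents. At node $u$:
\begin{enumerate}
\item \emph{Propose:} choose a probability measure $K_u$ on $E_u$, which may depend on the particles at the descendants of $u$, and draw $X_u^1,\dots,X_u^N$ independently from it.
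\item \emph{Merge:} set
\[
\gamma_u^N:=\sum_{i=1}^N\omega_i\,\frac{d\nu_u}{dK_u}(X_u^i)\prod_{v\in\Ch_u}\gamma_v^N(\psi_v(X_u^i,\cdot))\;\delta_{X_u^i},\qquad Z_u^N:=\gamma_u^N(1).
\]
\end{enumerate}
Estimate $\log Z_\rt$ by $\log|Z_\rt^N|$. Estimate $\eta_\rt(\varphi)$ by $\widehat\varphi^N$, the real part of $\gamma_\rt^N(\varphi)/Z_\rt^N$ truncated to $[-2,2]$. If $Z_\rt^N=0$, set $\widehat\varphi^N:=0$.
\end{algo}

\begin{assumption}\label{ass:prop}
For all $u$, we have $\nu_u\ll K_u$ and $d\nu_u/dK_u\le M$.
\end{assumption}

The simplest choice is $K_u=\nu_u$, for which $M=1$. The algorithm uses $O(nN^2)$ evaluations of the potentials. Disjoint subtrees can be processed in parallel, and each edge carries a single message of $N$ weighted particles.

\begin{remark}[A connection with DaC-SMC]\label{rem:equal}
We say that the algorithm is run with \emph{equal weights} if each $\omega_i$ is replaced by $1/N$. With equal weights and $K_u=\nu_u$, it computes the product-form estimator of~\eqref{eq:model}. Now take equal weights and
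\begin{equation}\label{eq:locopt}
K_u(dx)\propto\nu_u(dx)\prod_{v\in\Ch_u}\gamma_v^N(\psi_v(x,\cdot)).
\end{equation}
This is the law of $x_u$ obtained by resampling a tuple $(x_v)_{v\in\Ch_u}$ with weight $\nu_u(\prod_v\psi_v(\cdot,x_v))$ and then drawing $x_u$ from its conditional law. Hence this version returns exactly the estimates of locally optimal DaC-SMC.
\end{remark}

\section{Theoretical characterization}\label{sec:theory}

Assumptions~\ref{ass:model} and~\ref{ass:prop} are in force from now on. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$, $\theta$ and $M$. We first note that the susceptibility is the largest asymptotic variance of DaC-SMC, up to constants.

\begin{proposition}\label{prop:chi}
We have $\chi\asymp1+\max_u\sup_\varphi\sigma_u^2(\varphi)$, where $\varphi$ ranges over the functions of $x_u$ with $\norm\varphi\le1$.
\end{proposition}
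\begin{proof}See Appendix~\ref{app:notation}.\end{proof}

One might therefore expect DaC-SMC to be accurate once $N$ is large compared with $\chi$. This is false.

\begin{theorem}[Instability of DaC-SMC]\label{thm:fail}
Let $d\theta>1$ and $h\ge1$. Run Algorithm~\ref{alg} with equal weights, and with either the proposals~\eqref{eq:locopt} or $K_u=\nu_u$. There are a model in $\mathcal M_h$ and a function $\varphi$ with $\norm\varphi=1$ such that
\[
\E[\widehat\varphi^N]-\eta_\rt(\varphi)\ge\frac{c\,(d\theta)^h}{N}\qquad\text{for all }N\ge C(d\theta)^h.
\]
For every $N$, the worst-case root mean squared error over $\mathcal M_h$ is at least $c\min\{1,(d\theta)^h/N\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fail}.\end{proof}

If $d\theta^2<1<d\theta$, the asymptotic variance is bounded uniformly in $h$, by~\eqref{eq:KS}. Yet the number of particles must grow as a power of $n$, and the exponent approaches $1/2$ as $d\theta^2\uparrow1$. Our main result shows that the complex weights remove this discrepancy.

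\begin{theorem}[Stability with complex weights]\label{thm:main}
If $N\ge C\chi^3\log(2n)$, then Algorithm~\ref{alg} satisfies, for all $\norm\varphi\le1$ and $t>0$,
\begin{align}
\E\big[(\widehat\varphi^N-\eta_\rt(\varphi))^2\big]&\le\frac{C\chi}{N},\label{eq:mse}\\
\big|\E[\widehat\varphi^N]-\eta_\rt(\varphi)\big|&\le Ce^{-cN/\chi^3},\label{eq:bias}\\
\Pb\Big(\big|\log|Z_\rt^N|-\log Z_\rt\big|>t\sqrt{n/N}\Big)&\le2e^{-ct^2}+e^{-cN/\chi^3}.\label{eq:logZ}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The last two bounds are of interest even on a line, where $\chi$ is always bounded. With equal weights, the log-likelihood estimate has a bias of order $n/N$, already for independent nodes with non-constant importance weights. One then needs $N\gg\sqrt n$ to bring the Monte Carlo error below the usual statistical scale $\sqrt n$. By~\eqref{eq:logZ}, complex weights do this with $N\asymp\log n$.

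\subsection{Methods of proof}\label{sec:methods}

We interpolate between the exact recursion~\eqref{eq:rec} and the algorithm by replacing integrals with samples, one node at a time. For unnormalized estimates this gives the martingale familiar from the theory of SMC. For normalized estimates each increment is a ratio $K^N(f)/K^N(g)$, with $K(f)=0$ and $K(g)=1$. Expanding the denominator in a geometric series and applying Theorem~\ref{thm:weights} shows that this ratio has an exponentially small mean. The \emph{normalized} estimates thus form a martingale too, up to a negligible drift, and only the squares of the nodes' influences add up.

The difficulty is that these influences belong to partly sampled models. Their kernels are complex and need not contract. We show that they are controlled by the $\beta_{u,v}$ for as long as all messages stay close to the exact ones. In turn, the martingale bound keeps all messages close for as long as the influences are controlled. A stopping argument combines the two statements.

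For Theorem~\ref{thm:fail}, we follow the first two moments of a message up an Ising tree. The same calculation, combined with moment matching, gives the logarithmic lower bound of the next section.

\subsection{Optimal particle numbers}\label{sec:optimal}

We now compare Algorithm~\ref{alg} with arbitrary procedures. A \emph{procedure} knows the tree, the spaces, the potentials and $\varphi$. Its only information about the measures $\nu_u$ consists of $N$ independent draws from each. It may be randomized, and its computation and communication are unlimited. Algorithm~\ref{alg} with $K_u=\nu_u$ is an example. Let $\mathcal R(h,N)$ be the infimum over procedures of the largest root mean squared error in estimating $\eta_\rt(\varphi)$, over models in $\mathcal M_h$ and $\norm\varphi\le1$.

\begin{theorem}[Three regimes]\label{thm:minimax}
Let $h,N\ge1$.
\begin{enumerate}
\item[(a)] If $d\theta<1$, then $\mathcal R(h,N)\asymp N^{-1/2}$.
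\item[(b)] If $d\theta^2<1<d\theta$, then $\mathcal R(h,N)\asymp1$ for $N\le ch$, and $\mathcal R(h,N)\asymp N^{-1/2}$ for $N\ge Ch$.
\item[(c)] If $d\theta^2>1$, then $\mathcal R(h,N)\asymp\min\{1,(d\theta^2)^{h/2}N^{-1/2}\}$.
\end{enumerate}
Algorithm~\ref{alg} with $K_u=\nu_u$ attains these rates, with equal weights in (a) and with the weights~\eqref{eq:omega} in (b) and (c).
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

For a small fixed accuracy, the least number of samples per node is thus of order $1$, $h$ and $(d\theta^2)^h$ respectively. In the last two regimes, Theorem~\ref{thm:fail} shows that DaC-SMC needs more by a factor exponential in $h$.

\subsection{Data drawn from the model}\label{sec:data}

Theorem~\ref{thm:minimax} concerns worst-case data. Typical data are more favourable. Let $X$ be drawn from a prior of the form~\eqref{eq:model}, with node measures $\nu_u^0$. Given $X$, let the observations $Y_u$ be independent, with the law of $Y_u$ depending only on $X_u$. The posterior is again of the form~\eqref{eq:model}, with the same potentials. Its node measure $\nu_u$ is the posterior obtained from the prior $\nu_u^0$ and the single observation $Y_u$. The posterior's susceptibility is now random, and we set $\bar\chi:=\max_u\E[\chi_u]$.

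\begin{theorem}[Typical data]\label{thm:data}
Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, we have $\chi\le C\bar\chi^2\log(2n/\delta)$.
\item[(b)] Let $\T$ be the complete $d$-ary tree of height $h\ge1$, with $d\ge2$. Let $\nu_u^0$, $\psi_u$ and the observation kernel at $u$ depend only on $|u|$. Suppose that each observation also reveals $X_u$ itself with probability $\varepsilon$, independently of everything else. Then $\int_0^1\bar\chi\,d\varepsilon\le Ch$.
\end{enumerate}
In the setting of (b), for all $\varepsilon$ outside a set of Lebesgue measure at most $\delta$, we therefore have $\chi\le C_\delta h^3$ with probability at least $1-\delta$. For such data, Theorem~\ref{thm:main} applies whenever $N\ge C_\delta(\log n)^{10}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:data}.\end{proof}

Here $\theta<1$ is arbitrary, and no relation between $d$ and $\theta$ is assumed.

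\section{Discussion}\label{sec:discussion}

The variance formula of~\cite{KCJ} describes an accuracy that can be reached on large trees, although DaC-SMC itself may not reach it. The gap is due to normalization bias, and a fixed change of weights closes it.

A Gaussian calculation, which lies outside Assumption~\ref{ass:model}, suggests that the gap is common. Let each child be a Gaussian autoregression on its parent, with unit variances and correlation $\alpha\in(0,1)$, and observe the leaves with Gaussian noise. The precision carried by a subtree of height $k$ obeys $J_{k+1}=d\alpha^2J_k/(1+(1-\alpha^2)J_k)$. The posterior regression coefficient of a child on its parent is $\alpha/(1+(1-\alpha^2)J_k)$, which tends to $\vartheta:=\min\{\alpha,1/(d\alpha)\}$. We have $d\vartheta^2<1<d\vartheta$ for every $\alpha>1/d$ other than $d^{-1/2}$.

Our results have several limits. They concern the pairwise models~\eqref{eq:model}, whereas DaC-SMC allows arbitrary intermediate targets. We use this structure to sum over the children's particles exactly; resampling a complex measure at every node would make its total variation grow up the tree. The constants are exponential in $d$, and we have not optimized the powers of $\chi$ and $\log n$. Theorem~\ref{thm:minimax} omits the boundary cases $d\theta=1$ and $d\theta^2=1$. Its lower bounds concern the largest number of draws at a node, and leave open whether the average number can be bounded in regime~(b). Finally, we assume exact arithmetic and have not tested the algorithm numerically.

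\appendix

\section{Notation for the proofs, and proof of Proposition~\ref{prop:chi}}\label{app:notation}

The values of $c$ and $C$ may change from line to line. For $v\in\T_u$, we write $(u,v]$ for the path from $u$ to $v$, excluding $u$. For a complex measure $\sigma$, $\norm\sigma$ is the total mass of $|\sigma|$, and we call $\sigma$ \emph{null} if $\sigma(1)=0$. For a random variable, $\norm\cdot_q$ is the $L^q$ norm.

\paragraph{Contraction.} Suppose that $P(x,dy)\propto\Psi(x,y)\eta(dy)$, with $\eta$ a probability measure and $\Psi>0$. Put
\[
\Delta(\Psi):=\sup_{x,x',y,y'}\log\frac{\Psi(x,y)\Psi(x',y')}{\Psi(x,y')\Psi(x',y)}.
\]
The log-odds of any set under two rows of $P$ differ by at most $\Delta(\Psi)$. Hence the Dobrushin coefficient of $P$ is at most $\tanh(\Delta(\Psi)/4)$. Since $\Delta(\psi_v)\le2\log\kappa$, the coefficient of $P_v$ is at most $\theta$. Dobrushin coefficients are submultiplicative, so $\beta_{u,v}\le\theta^{|v|-|u|}$. They also bound the contraction of real null measures. Treating real and imaginary parts separately gives
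\begin{equation}\label{eq:contract}
\norm{\sigma P_{u,v}}\le2\beta_{u,v}\norm\sigma\qquad\text{for all complex null }\sigma.
\end{equation}

\paragraph{Sub-Gaussian variables.} Call a complex random variable $\xi$ \emph{$s$-sub-Gaussian} if $\norm\xi_q\le s\sqrt q$ for all $q\ge1$. Up to an absolute factor in $s$, this is equivalent to $\E\exp(|\xi|^2/s^2)\le2$; see~\cite[Section~2.5]{Vershynin}. We use the maximal Azuma--Hoeffding inequality in the following form. If martingale differences $\xi_j$ are conditionally $s_j$-sub-Gaussian, with $s_j$ deterministic, then $\max_j|\xi_1+\dots+\xi_j|$ is $C(\sum_js_j^2)^{1/2}$-sub-Gaussian, with $C$ absolute.

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
For a function $\varphi$ of $x_u$, put
\[
V_u(\varphi):=\sum_{v\in\T_u}\Var_{\mu_u}\big(\mu_u[\varphi\mid X_v]\big).
\]
By the Markov property, $\mu_u[\varphi\mid X_{\T_v}]=\mu_u[\varphi\mid X_v]$. Also $\kappa^{-1}\le d\mu_u^v/d\mu_v\le\kappa$, because at most one potential links $\T_v$ to the rest of $\T_u$. By~\eqref{eq:clt}, $\sigma_u^2(\varphi)$ and $V_u(\varphi)$ therefore agree up to a factor $\kappa$.

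For $v\in\T_u\setminus\{u\}$, define
\begin{equation}\label{eq:Q}
Q\phi(y):=\int\big[(\phi\,\eta_u)P_{u,p(v)}\big](dx)\,\frac{\psi_v(x,y)}{m_v(x)}.
\end{equation}
Then $\mu_u[\phi\mid X_v]=Q\phi/Q1$ and $Q1\ge\kappa^{-1}$. If $\norm\varphi\le1$ and $\phi=\varphi-\eta_u(\varphi)$, then $\phi\,\eta_u$ is null with norm at most $1$, so $\norm{Q\phi}\le\kappa\beta_{u,p(v)}$. Thus $V_u(\varphi)\le1+\kappa^4d\chi$.

Conversely, let $b\in\Ch_a$, $u\in\Ch_b$ and $v\in\T_u$. Let $\pi$ be the law of $X_v$ under $\mu_u$. The density of $P_{b,v}(y,\cdot)$ with respect to $\pi$ is $\mu_u[\psi_u(y,\cdot)\mid X_v]/m_u(y)$. Hence
\[
\norm{P_{b,v}(y,\cdot)-\pi}^2\le(1-\theta)^{-2}\Var_{\mu_u}\big(\mu_u[\psi_u(y,\cdot)\mid X_v]\big).
\]
Moreover $\beta_{a,v}\le\sup_x\int P_b(x,dy)\norm{P_{b,v}(y,\cdot)-\pi}$, and $P_b(x,\cdot)\le\kappa^{d+1}\nu_b$. Applying Jensen's inequality and summing over $v$ gives
\begin{equation}\label{eq:chiV}
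\chi_a\le1+d+C\sum_{b\in\Ch_a}\sum_{u\in\Ch_b}\int\nu_b(dy)\,V_u(\psi_u(y,\cdot)).
\end{equation}
Since $\norm{\psi_u}\le2$, this completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:weights} and a one-step estimate}\label{app:weights}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
If $|z|\le N/4$, then, because $\log4>5/4$,
\[
\Big|\sum_{k>N}\frac{z^k}{k!}\Big|\le4^{-N}e^N<e^{-N/4}\le|e^z|.
\]
So the polynomial in~\eqref{eq:omega} has no zero in this disc. Its zeros are the numbers $-1/\omega_i$, whence $|\omega_i|\le4/N$. Taking logarithms in~\eqref{eq:omega} near $z=0$ gives
\[
\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\Big(\sum_i\omega_i^k\Big)z^k=z+O(z^{N+1}),
\]
which yields the power sums.

Joint cumulants are multilinear over $\mathbb C$ and additive over independent vectors. The joint cumulant of $K^N(f_1),\dots,K^N(f_k)$ is therefore $\sum_i\omega_i^k$ times that of $f_1(X^1),\dots,f_k(X^1)$. It vanishes for $2\le k\le N$. In the formula expressing a moment of order at most $N$ through cumulants, only the partition into singletons remains.
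\end{proof}

The next lemma is the only place where we use the vanishing power sums.

\begin{lemma}[Normalization step]\label{lem:step}
Let $f$ and $g$ be bounded complex functions with $K(f)=0$, $K(g)=1$ and $\norm g\le B$. Put $D:=K^N(g)-1$, and
\[
\xi:=\frac{K^N(f)}{1+D}\,\one_{\{|D|\le1/2\}},\qquad\zeta:=\Log(1+D)\,\one_{\{|D|\le1/2\}}.
\]
With constants depending only on $B$, the variable $\xi$ is $C\norm fN^{-1/2}$-sub-Gaussian, $\zeta$ is $CN^{-1/2}$-sub-Gaussian, and
\[
\Pb(|D|>1/2)\le Ce^{-cN},\qquad|\E\xi|\le C\norm fe^{-cN},\qquad|\E\zeta|\le Ce^{-cN}.
\]
\end{lemma}

\begin{proof}
Since $|\omega_i|\le4/N$, the variable $K^N(f)$ is $C\norm fN^{-1/2}$-sub-Gaussian and $D=K^N(g-1)$ is $CN^{-1/2}$-sub-Gaussian. As $|\xi|\le2|K^N(f)|$ and $|\zeta|\le2|D|$, only the bounds on the means remain.

Let $m:=\lfloor cN\rfloor$, with $c\le1$ so small that $\norm D_{2m}\le1/4$. By enlarging $C$ we may assume that $m\ge1$. For all $z\in\mathbb C$,
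\[
\Big|\frac{\one_{\{|z|\le1/2\}}}{1+z}-\sum_{0\le k<m}(-z)^k\Big|\le2|2z|^m,\qquad
\Big|\one_{\{|z|\le1/2\}}\Log(1+z)+\sum_{1\le k<m}\frac{(-z)^k}{k}\Big|\le2|2z|^m.
\]
For $|z|\le1/2$ these are bounds on the tails of convergent series. For $|z|>1/2$, use $|z|^k\le2^{-k}|2z|^m$. By Theorem~\ref{thm:weights}, $\E[K^N(f)D^k]=0$ for $0\le k<m$, and $\E[D^k]=0$ for $1\le k<m$. The Cauchy--Schwarz inequality now gives
\[
|\E\xi|\le2\norm{K^N(f)}_2\norm{2D}_{2m}^m\le C\norm f2^{-m},\qquad|\E\zeta|\le2\cdot2^{-m}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Partly sampled models}

Let $v_1,\dots,v_n$ be the order in which the nodes are visited. Let $\mathcal F_j$ be generated by the particles at $v_1,\dots,v_j$, which we call the nodes \emph{visited at time $j$}. Define $\gamma_{u,j}:=\gamma_u^N$ if $u$ is visited at time $j$, and otherwise
\[
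\gamma_{u,j}(dx):=\nu_u(dx)\prod_{v\in\Ch_u}\gamma_{v,j}(\psi_v(x,\cdot)).
\]
Thus $\gamma_{u,0}=\gamma_u$ and $\gamma_{u,n}=\gamma_u^N$. Put $Z_{u,j}:=\gamma_{u,j}(1)$. When this is nonzero, put $\eta_{u,j}:=\gamma_{u,j}/Z_{u,j}$ and $m_{u,j}(x):=\eta_{u,j}(\psi_u(x,\cdot))$.

Fix deterministic radii $r_u\in(0,r_0]$, where $r_0$ is the constant of Lemma~\ref{lem:regular} below. Call time $j$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $Z_{u,j}\neq0$ for all $u$;
\item[(R2)] $\norm{\eta_{u,j}}\le16$ for all visited $u$;
\item[(R3)] $\nu_u(|m_{v,j}-m_v|)\le r_u$ for all unvisited $u$ and all $v\in\Ch_u$.
\end{enumerate}
When a regular time is fixed, we mark its objects with a tilde and drop the index $j$. We define the complex kernels $\tilde P_v$ by~\eqref{eq:P} with $\tilde\eta_v$ and $\tilde m_v$, and write $\tilde P_{u,v}$ for their product along $(u,v]$. Their rows have mass one. Note that all ancestors of an unvisited node are unvisited.

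\begin{lemma}[Regular times]\label{lem:regular}
There are constants $r_0,A>0$, depending only on $d$ and $\theta$, such that the following holds at every regular time. For unvisited $u$,
\begin{equation}\label{eq:reg1}
\norm{\tilde\eta_u}\le\frac32,\qquad\Big\lVert\frac{d\tilde\eta_u}{d\nu_u}\Big\rVert\le A,\qquad|\tilde m_u|\ge\frac{1-\theta}2,\qquad\sup_x\norm{\tilde P_u(x,\cdot)-P_u(x,\cdot)}\le Ar_u,
\end{equation}
where the last two bounds concern $u\neq\rt$. For unvisited $v\in\T_u$ and null $\sigma$,
\begin{equation}\label{eq:reg2}
\norm{\tilde\eta_u\tilde P_{u,v}}\le3,\qquad\norm{\sigma\tilde P_{u,v}}\le\beta^+_{u,v}\norm\sigma,
\end{equation}
where the deterministic numbers $\beta^+_{u,v}$ are defined recursively by
\begin{equation}\label{eq:betaplus}
\beta^+_{u,v}:=2\beta_{u,v}+2A\sum_{a\in(u,v]}\beta_{u,p(a)}\,r_a\,\beta^+_{a,v}.
\end{equation}
\end{lemma}

\begin{proof}
We prove~\eqref{eq:reg1} by induction up the tree. By (R2) and the induction hypothesis, $|\tilde m_v|\le32$ for all $v\in\Ch_u$. Put $G:=\prod_{v\in\Ch_u}m_v$ and $\tilde G:=\prod_{v\in\Ch_u}\tilde m_v$. By (R3),
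\[
\nu_u(|\tilde G-G|)\le d\,32^{d-1}r_u,\qquad\text{while}\quad\nu_u(G)\ge(1-\theta)^d.
\]
For small $r_0$ it follows that $|\nu_u(\tilde G)|\ge(1-\theta)^d/2$. Since $\tilde\eta_u=\tilde G\nu_u/\nu_u(\tilde G)$, its density is bounded by a constant, and $\norm{\tilde\eta_u-\eta_u}\le Cr_u$. Hence $\sup_x|\tilde m_u(x)-m_u(x)|\le Cr_u$. These bounds give~\eqref{eq:reg1}, with a constant $A$ that remains valid if $r_0$ is reduced. Reduce $r_0$ so that $4Ar_0\le1-\theta$.

For~\eqref{eq:reg2} we use induction on the length of the path and the telescoping identities
\[
\tilde P_{u,v}-P_{u,v}=\sum_{a\in(u,v]}\tilde P_{u,p(a)}(\tilde P_a-P_a)P_{a,v}=\sum_{a\in(u,v]}P_{u,p(a)}(\tilde P_a-P_a)\tilde P_{a,v}.
\]
The kernel $\tilde P_a-P_a$ maps every measure to a null one. The first identity and~\eqref{eq:contract} give
\[
\norm{\tilde\eta_u\tilde P_{u,v}}\le\frac32+\sum_{a\in(u,v]}3\cdot Ar_0\cdot2\theta^{|v|-|a|}\le3.
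\]
The second identity, \eqref{eq:contract} and~\eqref{eq:betaplus} give the bound on $\norm{\sigma\tilde P_{u,v}}$.
\end{proof}

\begin{lemma}[Sampling one node]\label{lem:increment}
Suppose that time $j-1$ is regular, and let tildes refer to it. Put $v:=v_j$, $K:=K_v$, $K^N:=\sum_i\omega_i\delta_{X_v^i}$ and $w:=d\tilde\eta_v/dK$. Then $\norm w\le AM$. For each $u$ with $v\in\T_u$ and each bounded $\varphi$ on $E_u$, there are $\mathcal F_{j-1}$-measurable functions $g_u$ and $f_{u,\varphi}$ on $E_v$ such that
\begin{equation}\label{eq:increment}
\frac{Z_{u,j}}{Z_{u,j-1}}=K^N(g_u),\qquad\eta_{u,j}(\varphi)-\eta_{u,j-1}(\varphi)=\frac{K^N(f_{u,\varphi})}{K^N(g_u)},
\end{equation}
the second identity holding when $K^N(g_u)\neq0$. They satisfy $g_v=w$ and
\[
K(g_u)=1,\qquad K(f_{u,\varphi})=0,\qquad\norm{g_u}\le C,\qquad\norm{f_{u,\varphi}}\le C\norm\varphi\,\beta^+_{u,p(v)},
\]
where $\beta^+_{u,p(v)}$ is read as $1$ if $u=v$.
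\end{lemma}

\begin{proof}
The bound on $w$ follows from~\eqref{eq:reg1} and Assumption~\ref{ass:prop}. All children of $v$ are visited, so $\gamma_{v,j}(\phi)=\tilde Z_vK^N(w\phi)$ for every $\phi$. If $v\neq\rt$, it follows that
\[
\gamma_{p(v),j}=H\tilde\gamma_{p(v)},\qquad\text{where}\quad H(x):=\frac{K^N(w\,\psi_v(x,\cdot))}{\tilde m_v(x)}.
\]
By the recursion, multiplying $\tilde\gamma_a$ by a function $H'$ multiplies $\tilde\gamma_{p(a)}$ by $\tilde P_aH'$. Hence $\gamma_{u,j}=(\tilde P_{u,p(v)}H)\tilde\gamma_u$ for every strict ancestor $u$ of $v$.

Define $\tilde Q$ by~\eqref{eq:Q} with tildes if $u\neq v$, and as the identity if $u=v$. We have shown that
\[
\gamma_{u,j}(\phi)=\tilde Z_u\,K^N(w\tilde Q\phi),\qquad\text{and moreover}\quad K(w\tilde Q\phi)=\tilde\eta_v(\tilde Q\phi)=\tilde\eta_u(\phi).
\]
So~\eqref{eq:increment} holds with $g_u:=w\tilde Q1$ and $f_{u,\varphi}:=w\tilde Q(\varphi-\tilde\eta_u(\varphi))$, and these have the stated means. The measure $(\varphi-\tilde\eta_u(\varphi))\tilde\eta_u$ is null, with norm at most $4\norm\varphi$. Since $\psi_v/|\tilde m_v|\le4/(1-\theta)$, the bounds on $g_u$ and $f_{u,\varphi}$ follow from~\eqref{eq:reg2}.
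\end{proof}

\subsection{The stopping argument}

Put $S_u^2:=\sum_{v\in\T_u}(\beta^+_{u,v})^2$, and note that $S_u\ge2$.

\begin{proposition}\label{prop:stop}
Suppose that $N\ge C\log(2n)$. There is an event $\Omega_n$ with
\begin{equation}\label{eq:Omega}
\Pb(\Omega_n^c)\le e^{-cN}+2\sum_{u\neq\rt}\exp\big(-cNr_{p(u)}^2/S_u^2\big)
\end{equation}
and with the following properties.
\begin{enumerate}
\item[(i)] For $\norm\varphi\le1$, the error $\gamma_\rt^N(\varphi)/Z_\rt^N-\eta_\rt(\varphi)$ agrees on $\Omega_n$ with a $CS_\rt N^{-1/2}$-sub-Gaussian variable $W$ satisfying $|\E W|\le CS_\rt e^{-cN}$.
\item[(ii)] The error $\log|Z_\rt^N|-\log Z_\rt$ agrees on $\Omega_n$ with a $C(n/N)^{1/2}$-sub-Gaussian variable.
\end{enumerate}
In particular,
\begin{equation}\label{eq:msegeneral}
\E\big[(\widehat\varphi^N-\eta_\rt(\varphi))^2\big]\le CS_\rt^2/N+9\,\Pb(\Omega_n^c).
\end{equation}
\end{proposition}

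\begin{proof}
Suppose that time $j-1$ is regular. In the notation of Lemma~\ref{lem:increment}, call step $j$ \emph{tame} if
\[
\frac1N\sum_i|w(X_{v_j}^i)|\le2\qquad\text{and}\qquad|K^N(g_u)-1|\le\frac12\quad\text{for all $u$ with }v_j\in\T_u.
\]
We have $K(|w|)=\norm{\tilde\eta_{v_j}}\le3/2$. By Hoeffding's inequality and Lemma~\ref{lem:step}, the step fails to be tame with conditional probability at most $Cne^{-cN}$. After a tame step, (R1) holds by~\eqref{eq:increment}. So does (R2), because
\[
\norm{\eta_{v_j,j}}\le\frac{(4/N)\sum_i|w(X_{v_j}^i)|}{|K^N(w)|}\le16.
\]

Let $\Omega_j\in\mathcal F_j$ be the event that times $0,\dots,j$ are regular and steps $1,\dots,j$ are tame. Time $0$ is always regular. For each node $u$ and bounded $\varphi$ on $E_u$, define
\[
\xi_j^{u,\varphi}:=\one_{\Omega_{j-1}}\frac{K^N(f_{u,\varphi})}{K^N(g_u)}\,\one_{\{|K^N(g_u)-1|\le1/2\}}\quad\text{if }v_j\in\T_u,
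\]
and $\xi_j^{u,\varphi}:=0$ otherwise. Put $W_j^{u,\varphi}:=\sum_{i\le j}\xi_i^{u,\varphi}$ and $W_*^{u,\varphi}:=\max_j|W_j^{u,\varphi}|$. Visiting a node outside $\T_u$ does not change $\gamma_{u,j}$. So~\eqref{eq:increment} shows that, simultaneously for all $u$ and $\varphi$,
\begin{equation}\label{eq:telescope}
\eta_{u,j}(\varphi)-\eta_u(\varphi)=W_j^{u,\varphi}\qquad\text{on }\Omega_{j-1}\cap\{\text{step $j$ is tame}\}.
\end{equation}

Apply Lemma~\ref{lem:step} conditionally on $\mathcal F_{j-1}$. The squares of the deterministic bounds on $\norm{f_{u,\varphi}}$ sum, over $j$, to at most $C\norm\varphi^2(1+dS_u^2)\le C\norm\varphi^2S_u^2$. By the Cauchy--Schwarz inequality and the lower bound on $N$,
\[
\sum_j\big|\E[\xi_j^{u,\varphi}\mid\mathcal F_{j-1}]\big|\le C\norm\varphi\sqrt n\,S_ue^{-cN}\le C\norm\varphi S_ue^{-cN/2}.
\]
The maximal Azuma--Hoeffding inequality for the centred increments then shows that $W_*^{u,\varphi}$ is $C\norm\varphi S_uN^{-1/2}$-sub-Gaussian. By Minkowski's integral inequality, the variable
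\[
I_u:=\int\nu_{p(u)}(dx)\,W_*^{u,\psi_u(x,\cdot)}
\]
is $CS_uN^{-1/2}$-sub-Gaussian for each $u\neq\rt$. Hence $\Pb(I_u>r_{p(u)})\le2\exp(-cNr_{p(u)}^2/S_u^2)$.

Suppose that $\Omega_n$ fails, and take the first $j$ for which $\Omega_j$ fails. Either step $j$ is not tame, or it is tame and (R3) fails at time $j$. In the second case, \eqref{eq:telescope} gives $I_u>r_{p(u)}$ for some $u$. The first case has total probability at most $Cn^2e^{-cN}$. This proves~\eqref{eq:Omega}, and (i) follows with $W:=W_n^{\rt,\varphi}$.

On $\Omega_n$, the first identity in~\eqref{eq:increment} expresses $\log|Z_\rt^N|-\log Z_\rt$ as the real part of the sum over all steps of $\Log K^N(g_\rt)$. Truncate these $n$ terms in the same way as the $\xi_j^{\rt,\varphi}$. The bounds on $\zeta$ in Lemma~\ref{lem:step} then give (ii) by the same argument.

Finally, taking the real part and truncating to $[-2,2]$ cannot increase the error, and the error never exceeds $3$. This gives~\eqref{eq:msegeneral}.
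\end{proof}

\subsection{Choice of the radii}

\begin{lemma}\label{lem:S}
If $r_u=r:=\min\{r_0,(16A\sqrt d)^{-1}\}/\chi$ for all $u$, then $S:=\max_uS_u\le4\sqrt\chi$.
\end{lemma}

\begin{proof}
Fix $u$. Let $s_k$ be the sum of $\beta_{u,v}^2$ over the nodes $v$ lying $k$ levels below $u$, and let $t_k:=\sum_{l\ge k}s_l$. Submultiplicativity gives $t_k\le\chi s_k$. Hence $t_{k+1}=t_k-s_k\le(1-1/\chi)t_k$, and $t_k\le\chi e^{-k/\chi}$. Applying the Cauchy--Schwarz inequality to blocks of $L:=\lceil\chi\rceil\le2\chi$ levels,
\[
\sum_{k\ge0}\sqrt{s_k}\le\sum_{i\ge0}\sqrt{L\,t_{iL}}\le\sqrt2\,\chi\sum_{i\ge0}e^{-i/2}\le4\chi.
\]
Now split the sum in~\eqref{eq:betaplus} according to the depth of $a$. For each $v$ there is at most one $a$ at each depth. The triangle inequality in $\ell^2(\T_u)$ gives
\[
S_u\le2\sqrt\chi+2Ar\sum_{k\ge0}\Big(\sum_{a\in\T_u:\,|a|=|u|+k+1}\beta_{u,p(a)}^2S_a^2\Big)^{1/2}\le2\sqrt\chi+8A\sqrt d\,r\chi S\le2\sqrt\chi+\frac S2.
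\]
Take the maximum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the radii of Lemma~\ref{lem:S}. Then $r^2/S_u^2\ge c/\chi^3$. For $N\ge C\chi^3\log(2n)$, the bound~\eqref{eq:Omega} becomes $\Pb(\Omega_n^c)\le e^{-cN/\chi^3}$. Part (ii) of Proposition~\ref{prop:stop} now gives~\eqref{eq:logZ}.

Write $e^{-cN/\chi^3}$ as a product of two equal factors. One is at most $n^{-2}\le\chi^{-2}$, and the other is at most $C\chi^3/N$. So $\Pb(\Omega_n^c)\le C\chi/N$, and~\eqref{eq:mse} follows from~\eqref{eq:msegeneral}.

On the event $\Omega':=\Omega_n\cap\{|W|\le1\}$ no truncation occurs, so $\widehat\varphi^N-\eta_\rt(\varphi)=\operatorname{Re}W$. Its complement has probability at most $e^{-cN/\chi^3}+2e^{-cN/\chi}$. Therefore
\[
\big|\E[\widehat\varphi^N]-\eta_\rt(\varphi)\big|\le|\E W|+(3+\norm W_2)\,\big(1-\Pb(\Omega')\big)^{1/2},
\]
which gives~\eqref{eq:bias}.
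\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

In this appendix and the next, $\lambda:=d\theta$ and $\Lambda:=d\theta^2$.

\paragraph{The model.} Take the complete $d$-ary tree of height $h-1$ and call its leaves \emph{twigs}. Attach one child to each twig; these children are the leaves of $\T$. All spaces are $\{-1,1\}$, and $\varphi(x)=x$. The measure $\nu_u$ is uniform, except that at a leaf it has some mean $\alpha_u\in[-1,1]$. The potentials are
\[
\psi_v(x,y)=1-\theta y\,\one_{\{x=-1\}}\quad\text{if $v$ is a leaf},\qquad\psi_v(x,y)=1+\theta xy\quad\text{otherwise}.
\]
Let $z_u$ be the mean of $\eta_u$. At a twig whose child has mean $\alpha$ we have $z_u=g(\alpha)$, and above the twigs we have $z_u=\Phi((z_v)_{v\in\Ch_u})$, where
\[
g(\alpha):=\frac{\theta\alpha}{2-\theta\alpha},\qquad\Phi(z_1,\dots,z_d):=\tanh\Big(\sum_{i=1}^d\artanh(\theta z_i)\Big).
\]

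\begin{lemma}\label{lem:Phi}
We have $|\Phi(z)-\theta\sum_iz_i|\le C\sum_{i<j}|z_iz_j|$ on $[-1,1]^d$. If $z_1,\dots,z_d$ are independent, with a common law $\pi$ on $[-1,1]$ of mean $a$ and second moment $b$, then
\[
|\E\Phi-\lambda a|+|\E\Phi^2-\Lambda b|\le C(|a|+b)^2.
\]
\end{lemma}

\begin{proof}
The function $\Phi$ is smooth on $[-1,1]^d$ and equals $\theta z_i$ on the $i$th coordinate axis. Expand $\pi^{\otimes d}=(\delta_0+(\pi-\delta_0))^{\otimes d}$. The terms with at most one factor $\pi-\delta_0$ contribute $\lambda a$ to $\E\Phi$ and $\Lambda b$ to $\E\Phi^2$. By Taylor's formula,
\[
(\pi-\delta_0)(f)=af'(0)+\int\pi(dz)\,z^2\int_0^1(1-t)f''(tz)\,dt.
\]
Applying this in each variable bounds a term with $k\ge2$ such factors by $C(|a|+b)^k$. This proves the second claim. For the first, expand $\prod_i(\delta_0+(\delta_{z_i}-\delta_0))$ in the same way and use the mean value theorem in each variable.
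\end{proof}

\begin{lemma}[Amplification]\label{lem:amplify}
Let $\lambda>1$ and $B\ge1$. There is $c_0\in(0,1)$, depending only on $d$, $\theta$ and $B$, with the following property. Let $a_k\in\mathbb R$ and $b_k,\epsilon\ge0$ satisfy $b_0\le B\epsilon$ and, for $0\le k<\ell$,
\begin{equation}\label{eq:moments}
|a_{k+1}-\lambda a_k|\le B(|a_k|+b_k+\epsilon)^2,\qquad b_{k+1}\le\Lambda b_k+B\epsilon+B(|a_k|+b_k+\epsilon)^2.
\end{equation}
Suppose that $0<\lambda^\ell|a_0|\le c_0$. Suppose also that either (i) $\epsilon\le B|a_0|$, or (ii) $\Lambda<1$ and $\epsilon^2\le c_0|a_0|$. Then $a_\ell/(\lambda^\ell a_0)\ge1/2$.
\end{lemma}

\begin{proof}
Put $x_k:=\lambda^k|a_0|$. Put $y_k:=x_k$ in case (i) and $y_k:=x_k+\epsilon$ in case (ii). In both cases, for $k\le\ell$,
\[
\epsilon\le By_k,\qquad y_k\le2c_0,\qquad y_k^2\le2x_k^2+2c_0|a_0|.
\]
Choose $L\ge B^2$ so that $(\lambda-\Lambda)L\ge B^2+1$ and, if $\Lambda<1$, also $(1-\Lambda)L\ge B^2+1$. We show by induction that
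\[
|a_k-\lambda^ka_0|\le x_k/2\qquad\text{and}\qquad b_k\le Ly_k.
\]
This holds for $k=0$. If it holds up to $k$, then $|a_j|+b_j+\epsilon\le(2+L+B)y_j$ for $j\le k$. For small $c_0$ it follows that $b_{k+1}\le(\Lambda L+B^2+1)y_k\le Ly_{k+1}$. With $B':=2B(2+L+B)^2$, we also have
\[
|a_{k+1}-\lambda^{k+1}a_0|\le B'\sum_{j\le k}\lambda^{k-j}(x_j^2+c_0|a_0|)\le\frac{2B'c_0}{\lambda-1}\,x_{k+1}.
\]
This is at most $x_{k+1}/2$ for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $\alpha_u=0$ at all leaves, so that $\eta_\rt(\varphi)=0$. Let $\hat z_u$ be the mean of $\gamma_u^N/Z_u^N$. At a leaf it has the law of $\bar X$, the average of $N$ independent uniform signs. At any other node, let $y$ be the result of applying $g$ or $\Phi$ to the children's values of $\hat z$. We claim that
\begin{equation}\label{eq:noise}
|\E\hat z_u-\E y|\le(|\E y|+\E y^2)/N,\qquad\E\hat z_u^2\le\E y^2+4/N.
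\end{equation}
With the proposals~\eqref{eq:locopt}, $\hat z_u$ is conditionally an average of $N$ independent signs of mean $y$, and the claim is clear. With $K_u=\nu_u$, we have $\hat z_u=(y+\bar X)/(1+y\bar X)$ with $\bar X$ independent of $y$. Then $|\hat z_u-y|\le2|\bar X|$, and the symmetry of $\bar X$ gives
\[
\E[\hat z_u-y\mid y]=-y\,\E\Big[\bar X^2\frac{1-y^2}{1-y^2\bar X^2}\,\Big|\,y\Big].
\]
The fraction lies in $[1-y^2,1]$ and $\E\bar X^2=1/N$, so~\eqref{eq:noise} follows.

Let $a_k$ and $b_k$ be the first two moments of $\hat z_u$ at a node $k$ levels above the twigs. The values at siblings are independent and identically distributed. By Lemma~\ref{lem:Phi} and~\eqref{eq:noise}, the inequalities~\eqref{eq:moments} hold with $\epsilon=1/N$ and a constant $B$. At a twig, $\E y^2\le1/N$ and
\[
\E y=\E\Big[\frac{\theta^2\bar X^2}{4-\theta^2\bar X^2}\Big]\in\Big[\frac{\theta^2}{4N},\frac{\theta^2}{3N}\Big].
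\]
For $N\ge C$ we thus have $\theta^2/5\le Na_0\le1$ and $b_0\le5/N$. Enlarge $B$ so that $B\ge5/\theta^2$. If $N\ge C\lambda^h$, then Lemma~\ref{lem:amplify}(i) applies with $\ell=h-1$ and gives $\E[\widehat\varphi^N]=a_{h-1}\ge c\lambda^h/N$.

It remains to treat $N<C\lambda^h$, with this same $C$. If $N\ge C\lambda$, apply the above to the largest $h'$ with $C\lambda^{h'}\le N$. That model belongs to $\mathcal M_h$ and has bias at least $c$. If $N<C\lambda$, a single node with a uniform sign already has error $N^{-1/2}\ge c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Upper bounds}

We take $K_u=\nu_u$. The error is always at most $3$, and $\log(2n)\le Ch$ on $\mathcal M_h$.

\emph{Part (a).} With equal weights, all the $\eta_{u,j}$ are probability measures, so the derivation of~\eqref{eq:increment} needs no regularity. The $\tilde P_a$ are now Markov kernels with Dobrushin coefficient at most $\theta$, and $\kappa^{-d}\le w\le\kappa^d$. When $v$ is visited, we therefore have $g_\rt\ge\kappa^{-d-1}$ and $\norm{f_{\rt,\varphi}}\le C\theta^{|v|}$. The increment has $L^2$ norm at most $C\theta^{|v|}N^{-1/2}$. Summing over $v$ gives $CN^{-1/2}$, because $d\theta<1$.

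\emph{Part (b).} Combine Theorem~\ref{thm:main} with~\eqref{eq:KS}.

\emph{Part (c).} We may assume that $x:=N\Lambda^{-h}$ exceeds a large constant. Then $N\ge C\log(2n)$. Apply Proposition~\ref{prop:stop} with $r_u:=r_0\Lambda^{-|u|/4}$. Induction on the length of the path in~\eqref{eq:betaplus} gives
\[
\beta^+_{u,v}\le2\theta^{|v|-|u|}\prod_{a\in(u,v]}\Big(1+\frac{2Ar_a}\theta\Big)\le C\theta^{|v|-|u|}.
\]
Hence $S_u^2\le C\Lambda^{h-|u|}$, and~\eqref{eq:Omega} gives
\[
\Pb(\Omega_n^c)\le e^{-cN}+2\sum_{k\ge1}d^k\exp(-cx\Lambda^{k/2})\le Ce^{-cx/2}\le C/x.
\]
By~\eqref{eq:msegeneral}, the mean squared error is at most $C\Lambda^h/N$.

\subsection{The logarithmic lower bound}

Let $\Lambda<1<\lambda$ and $1\le N\le ch$. We use two priors with matching moments, as in~\cite{LNS}, for the leaf means $\alpha_u$ of the model in Appendix~\ref{app:fail}.

For $0\le k\le N+1$, give the point $k/(N+1)$ the mass $2^{-N}\binom{N+1}k$. Let $\pi_+$ consist of the atoms with $N+1-k$ even, and $\pi_-$ of the others. Both are probability measures. Their difference is a finite difference of order $N+1$. So, for smooth real $f$, there is $s\in[0,1]$ with
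\[
\pi_+(f)-\pi_-(f)=2^{-N}(N+1)^{-(N+1)}f^{(N+1)}(s).
\]
In particular their first $N$ moments agree. Since $g(\alpha)=\sum_{k\ge1}(\theta\alpha/2)^k$ and $k!\ge(k/e)^k$, we also have $\pi_+(g)-\pi_-(g)\ge(\theta/4e)^{N+1}$.

Choose $t\in(0,1)$ so that $t(\pi_+(g)+\pi_-(g))/2+(1-t)g(-1)=0$. As $0\le\pi_\pm(g)\le g(1)$, we have $t\ge(2-\theta)/4\ge1/4$. For $\epsilon\in(0,1)$, put
\[
\Pi_\pm:=(1-\epsilon)\delta_0+\epsilon\big(t\pi_\pm+(1-t)\delta_{-1}\big).
\]
Then $\Pi_\pm(g^2)\le\epsilon$ and $\Pi_\pm(g)=\pm\epsilon\tau$, where $\tau$ does not depend on $\epsilon$ and $\frac18(\theta/4e)^{N+1}\le\tau\le1$.

Draw the $\alpha_u$ independently, all from $\Pi_+$ or all from $\Pi_-$. The probability of a given sequence of $N$ draws from $\nu_u$ is a polynomial of degree $N$ in $\alpha_u$. The output of any procedure therefore has the same law under the two priors.

Let $a_k$ and $b_k$ be the first two moments of the exact value $z_u$, at a node $k$ levels above the twigs. By Lemma~\ref{lem:Phi} they satisfy~\eqref{eq:moments}, with $a_0=\pm\epsilon\tau$ and $b_0\le\epsilon$. If $c$ is small, then $1\le N\le ch$ implies $\lambda^{h-1}\tau^2\ge1$. Take $\epsilon:=c_0/(\lambda^{h-1}\tau)$, so that $\epsilon\le c_0\tau<1$. Then $\lambda^{h-1}|a_0|=c_0$ and $\epsilon^2\le c_0|a_0|$. By Lemma~\ref{lem:amplify}(ii), the mean of $\eta_\rt(\varphi)$ is at least $c_0/2$ under $\Pi_+$ and at most $-c_0/2$ under $\Pi_-$. Under one of the two priors, the procedure has mean absolute error at least $c_0/2$. Hence $\mathcal R(h,N)\ge c_0/2$.

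\subsection{The remaining lower bounds}

Let $\alpha$ be uniform on $\{-\delta,\delta\}$, where $\delta\le(8N)^{-1/2}$, and observe $N$ independent signs of mean $\alpha$. The Kullback--Leibler divergence between the two possible laws is at most $4N\delta^2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\E|\E[\alpha\mid\text{data}]|\le\delta/2$, and
\begin{equation}\label{eq:mmse}
\E\Var(\alpha\mid\text{data})\ge\delta^2/2.
\end{equation}
Applied to a tree with one node, this gives $\mathcal R(h,N)\ge cN^{-1/2}$ in all three regimes.

Now let $\Lambda>1$. Take the complete $d$-ary tree of height $h$, with all potentials equal to $1+\theta xy$. Let $\nu_u$ be uniform at the internal nodes, and let the leaf means be independent copies of $\alpha$. For a node $k$ levels above the leaves, write $z_k=L_k+R_k$, where $z_k$ is the mean of its marginal $\eta_u$ and $L_k$ is $\theta^k$ times the sum of the leaf means below it. Then $s_k:=\norm{L_k}_2=\Lambda^{k/2}\delta$, and $\E R_k=0$ by symmetry. The first claim of Lemma~\ref{lem:Phi} and the independence of siblings give
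\[
\norm{R_{k+1}}_2\le\sqrt\Lambda\,\norm{R_k}_2+C_1\norm{z_k}_2^2,\qquad R_0=0,
\]
for a constant $C_1$. Put $C_2:=4C_1/(\Lambda-\sqrt\Lambda)$ and $\delta:=\min\{(8N)^{-1/2},\Lambda^{-h/2}/(4C_2)\}$. By induction, $\norm{R_k}_2\le C_2s_k^2\le s_k/4$ for all $k\le h$.

The leaf means are independent given the data. By~\eqref{eq:mmse}, every estimator is at $L^2$ distance at least $s_h/\sqrt2$ from $L_h$. It is thus at distance at least $s_h/4$ from $z_h=\eta_\rt(\varphi)$. Since $s_h\ge c\min\{1,\Lambda^{h/2}N^{-1/2}\}$, the proof of Theorem~\ref{thm:minimax} is complete.\qed

\section{Proof of Theorem~\ref{thm:data}}\label{app:data}

\subsection{Part (a)}

We adapt the tree-graph inequality of Aizenman and Newman~\cite{AN}. Let $a$ be a strict ancestor of $b$, and let $a'$ be the child of $a$ on the path to $b$. Define the \emph{block} $B(a,b):=\T_{a'}\setminus\T_b$, which is empty if $a'=b$. Multiply the potentials $\psi_v$ for $v\in B(a,b)\cup\{b\}$, set $x_a=x$ and $x_b=y$, and integrate the block's variables against their measures $\nu_v$. Call the result $\Psi_{a,b}(x,y)$, and put $\Delta_{a,b}:=\Delta(\Psi_{a,b})$. This is a function of the observations in the block alone. We claim that
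\begin{equation}\label{eq:Delta}
\beta_{a,b}\le\Delta_{a,b}\le2\kappa^2\beta_{a,p(b)}.
\end{equation}
The first inequality holds because $P_{a,b}(x,dy)\propto\Psi_{a,b}(x,y)\eta_b(dy)$. For the second, note that $\Psi_{a,b}(x,y)$ is a function of $x$ times
\[
J(x,y):=\int P_{a,p(b)}(x,dz)\,\frac{\psi_b(z,y)}{m_b(z)}.
\]
The integrand lies in $[\kappa^{-1},\kappa]$. Hence $|\log J(x,y)-\log J(x',y)|\le\kappa^2\beta_{a,p(b)}$, which proves~\eqref{eq:Delta}. In particular, $\sum_b\E[\Delta_{a,b}^2]\le C\bar\chi$ for every $a$.

Fix $u$, an integer $\ell\ge1$, and nodes $w_1,\dots,w_\ell\in\T_u$. Their \emph{skeleton} consists of $u$, the $w_i$, and the last common ancestors of all pairs of them. It has at most $2\ell$ nodes. It forms a rooted tree, whose edges $(a,b)$ join each of its nodes $b\neq u$ to the nearest ancestor $a$ in the skeleton. Each edge lies on the path from $u$ to some $w_i$. By submultiplicativity and~\eqref{eq:Delta},
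\[
\prod_{i=1}^\ell\beta_{u,w_i}^2\le\prod_{(a,b)}\beta_{a,b}^2\le\prod_{(a,b)}\Delta_{a,b}^2.
\]
The blocks of these edges are disjoint and are separated by skeleton nodes. Their observations are therefore independent given the values of $X$ on the skeleton. Each nonempty block is linked to the rest of the tree by two potentials, so its conditional law is at most $\kappa^4$ times its unconditional law. Thus
\[
\E\Big[\prod_{i=1}^\ell\beta_{u,w_i}^2\Big]\le\prod_{(a,b)}\kappa^4\,\E[\Delta_{a,b}^2].
\]
There are at most $4^{2\ell}$ plane rooted trees with at most $2\ell$ nodes, and at most $(2\ell)^\ell$ ways to place the labels $1,\dots,\ell$ on one. For each choice, sum over the positions of its nodes in $\T_u$, starting from its leaves. Each edge contributes a factor of at most $C\bar\chi$. Hence
\[
\E[\chi_u^\ell]\le(C\ell\bar\chi^2)^\ell.
\]
Markov's inequality with $\ell=\lceil\log(2n/\delta)\rceil$ and a union bound over $u$ prove (a).

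\subsection{Part (b)}

We use a pinning argument in the style of~\cite{Montanari}. Fix $a$, and consider the term of~\eqref{eq:chiV} indexed by $b\in\Ch_a$ and $u\in\Ch_b$. Let $\E^\circ$ refer to the experiment in which $X_b\sim\nu_b^0$, the variables $X_{\T_u}$ are drawn independently of $X_b$ from the prior model~\eqref{eq:model} on $\T_u$, and the observations are generated as before. At most $d+1$ potentials involve $x_b$. So the true law of the data on $\{b\}\cup\T_u$ is at most $\kappa^{d+1}$ times their law in this experiment. In this experiment $\mu_u$ is the posterior of $X_{\T_u}$, while $\nu_b$ is independent of $\mu_u$ and has mean $\nu_b^0$. Therefore
\begin{equation}\label{eq:free}
\E\int\nu_b(dy)\,V_u(\psi_u(y,\cdot))\le\kappa^{d+1}\int\nu_b^0(dy)\,\E^\circ\big[V_u(\psi_u(y,\cdot))\big].
\end{equation}

Fix a bounded function $\varphi$ of $x_u$, and give each $v\in\T_u$ its own revealing probability $\varepsilon_v$. The quantity $F:=\E^\circ[\eta_u(\varphi)^2]$ is affine in each $\varepsilon_v$. By the law of total variance,
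\[
\frac{\partial F}{\partial\varepsilon_v}=\E^\circ\big[\Var_{\mu_u}(\mu_u[\varphi\mid X_v])\,\big|\,X_v\text{ is not revealed}\big]\ge\E^\circ\big[\Var_{\mu_u}(\mu_u[\varphi\mid X_v])\big].
\]
The inequality holds because the variance vanishes when $X_v$ is revealed. Setting all $\varepsilon_v=\varepsilon$ and summing over $v$ gives $dF/d\varepsilon\ge\E^\circ[V_u(\varphi)]$. Since $0\le F\le\norm\varphi^2$,
\[
\int_0^1\E^\circ[V_u(\varphi)]\,d\varepsilon\le\norm\varphi^2.
\]
Together with~\eqref{eq:chiV} and~\eqref{eq:free}, this gives $\int_0^1\E[\chi_a]\,d\varepsilon\le C$ for every node $a$. By symmetry, $\E[\chi_a]$ depends only on $|a|$. Bounding the maximum over the $h+1$ depths by the sum proves (b).

Finally, Markov's inequality gives $\bar\chi\le Ch/\delta$ for all $\varepsilon$ outside a set of measure at most $\delta$. Since $\log n\asymp h$, part (a) then gives $\chi\le C_\delta h^3$ with probability at least $1-\delta$. On this event, $\chi^3\log(2n)\le C_\delta(\log n)^{10}$.\qed

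\end{document}
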